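# A short convergence proof for a golden ratio subgradient extragradient method for quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass, Ofem and Aphane state that their golden ratio subgradient extragradient method converges weakly to a dual solution whenever one exists and the operator is quasimonotone, Lipschitz continuous and sequentially weakly continuous on the feasible set. We show that this needs one further condition: every feasible zero of the operator must be a dual solution. Under their hypotheses, this condition is necessary and sufficient for the conclusion to hold from all starting points. Our proof is short and self-contained. It uses one descent inequality and one fixed test point, in place of the usual case analysis of weak cluster points. Without the condition, the iterates are still bounded and all their weak cluster points are solutions, but they need not converge.

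*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality; quasimonotone operator; subgradient extragradient method; weak convergence; Hilbert space.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $G:H\to H$ be continuous. The variational inequality problem and its dual (Minty) problem have the solution sets

$$Z=\{q\in K:\langle Gq,a-q\rangle\ge0\ \ \forall a\in K\},\qquad Z_D=\{q\in K:\langle Ga,a-q\rangle\ge0\ \ \forall a\in K\}.$$

One always has $Z_D\subset Z$. For quasimonotone $G$ the inclusion can be strict, because of the set

$$Z_0=\{x\in K\setminus Z_D: Gx=0\}\subset Z .$$

Censor, Gibali and Reich [3] introduced the subgradient extragradient method, and Liu and Yang [7] analysed methods of extragradient type for quasimonotone operators. The central lemma of [7] says that every weak cluster point of the iterates is a dual solution or a zero of $G$. Convergence to a point of $Z$ is obtained there when $Z_0$ is finite, and in [13] under a separation condition on $Z_0$. Convergence to a point of $Z_D$ is obtained in [6] when $G$ has no zero in $K$.

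Abass, Ofem and Aphane [1] combined the subgradient extragradient step with an average modelled on Malitsky's golden ratio algorithm [8] and a two-part step size rule. Their main result [1, Theorem 3.6] asserts boundedness and weak convergence to a point of $Z_D$ under Assumption 3.1 below, with no condition on $Z_0$. **As printed, the convergence assertion is false.** Their Lemma 3.5 leaves open the possibility that a cluster point is a zero of $G$, and the proof of the theorem overlooks it. Section 4 gives counterexamples. We therefore prove the theorem with the weakest additional hypothesis that makes it true.

The difficult step is the cluster point lemma. The proofs known to us follow [7]; see [1, Lemma 3.5], [6, Lemma 3.6] and the proof of [13, Theorem 4.1]. They distinguish cases according to the behaviour of $\|Gu_k\|$, and then according to the sign of an upper limit. They go on to build moving test points $a+\xi_kGu_k/\|Gu_k\|^2$ with $\xi_k\to0$, a device also used by Vuong [12], and finish with a Lipschitz estimate of the error.

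Our contributions are as follows.

1. We prove the cluster point lemma with the single test point $a+tGp$, where $p$ is the cluster point and $t>0$ is fixed. No cases, normalization or error estimates are needed.
2. We show that the step sizes of [1] are eventually constant. We also read the golden ratio average as a Mann relaxation [9], so convexity of $\|\cdot\|^2$ replaces the Lyapunov function of [1].
3. We keep the descent inequality for every point of $K$, rather than only for solutions. It then also supplies the hypothesis of the cluster point lemma.
4. Under Assumption 3.1, we show that weak convergence to a point of $Z_D$ holds from all starting points exactly when $Z_0=\emptyset$. Weak convergence to a point of $Z$ holds if $Z_0$ is countable, and can fail otherwise.

The descent computation is essentially that of [3], and the last step is Opial's argument [10]. Perturbing a test point to make an inequality strict is also an old idea: it underlies the comparison of $Z$ and $Z_D$ for quasimonotone operators in [2, 5]. What we add is a direct way to apply it to a weakly convergent sequence.

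Section 2 collects standard facts. Section 3 contains the algorithm and its analysis, Section 4 the counterexamples, and Section 5 the conclusion.

## 2. Preliminaries

Weak and strong convergence are written $\rightharpoonup$ and $\to$. A weak cluster point is the weak limit of a subsequence.

**Lemma 2.1** ([4]). *Let $C\subset H$ be nonempty, closed and convex, with metric projection $P_C$. Then $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,a-y\rangle\le0$ for all $a\in C$. Consequently, $\langle P_Cx-P_Cx',x-x'\rangle\ge0$ for all $x,x'\in H$.*

**Definition 2.2.** The operator $G$ is

1. *quasimonotone* if $\langle Gx,y-x\rangle>0$ implies $\langle Gy,y-x\rangle\ge0$, for all $x,y\in H$;
2. *$\rho$-strongly pseudomonotone*, where $\rho>0$, if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge\rho\|y-x\|^2$, for all $x,y\in H$.

To see that $Z_D\subset Z$, test $q\in Z_D$ at $q+t(a-q)$, divide by $t$, and let $t\downarrow0$.

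**Lemma 2.3** (Opial [10]). *Let $\{x_k\}$ be bounded, and suppose that $\|x_k-q\|$ converges for every $q$ in a set $S\subset H$. Then $S$ contains at most one weak cluster point of $\{x_k\}$. If it contains all of them, then $\{x_k\}$ converges weakly to a point of $S$.*

*Proof.* Let $p,p'\in S$ be weak cluster points. Expanding $\|x_k-p'\|^2-\|x_k-p\|^2$ shows that $\langle x_k,p-p'\rangle$ converges. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it. □

## 3. Main Result

The assumptions and the algorithm are those of [1].

**Assumption 3.1.**

- (A1) $Z_D\ne\emptyset$.
- (A2) $G$ is $L$-Lipschitz continuous on $H$.
- (A3) If $\{x_k\}\subset K$ and $x_k\rightharpoonup p$, then $Gx_k\rightharpoonup Gp$.
- (A4) $G$ is quasimonotone on $H$.

**Algorithm 3.2.** Choose $z_0,v_1\in H$, $\tau,\delta_1>0$, $\ell,\mu\in(0,1)$ and $\beta>1$. Put $\theta=1-1/\beta\in(0,1)$. For $k\ge1$, perform the following steps.

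*Step 1.* Compute
$$z_k=(1-\theta)z_{k-1}+\theta v_k,\qquad u_k=P_K(z_k-\delta_kGz_k).$$

*Step 2.* Compute
$$T_k=\{a\in H:\langle z_k-\delta_kGz_k-u_k,a-u_k\rangle\le0\},\qquad v_{k+1}=P_{T_k}(z_k-\delta_kGu_k).$$
Write
$$c_k=\langle Gz_k-Gu_k,v_{k+1}-u_k\rangle,\qquad D_k=\|z_k-u_k\|^2+\|v_{k+1}-u_k\|^2 .$$
Let $m_k$ be the least integer $m\ge0$ with $2\tau\ell^mc_k\le\mu D_k$, and set
$$\delta_{k+1}=\min\Big\{\delta_k,\ \tau\ell^{m_k},\ \frac{\mu D_k}{2c_k}\Big\},\tag{3.1}$$
omitting the last entry when $c_k=0$.

In [1] the method stops when $z_k=u_k$. In that event $z_k\in Z$ and the formulas above repeat this point forever, so we omit the stopping test.

### 3.1. Convergence analysis

By Lemma 2.1, $K\subset T_k$ and $u_k=P_{T_k}(z_k-\delta_kGz_k)$.

**Lemma 3.3.** *Under (A2), the step sizes are positive and nonincreasing. There are $\delta>0$ and $k_0$ such that $\delta_k=\delta$ and $2\delta c_k\le\mu D_k$ for all $k\ge k_0$.*

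*Proof.* Fix an integer $M\ge0$ with $\tau\ell^ML\le\mu$. Since $2c_k\le LD_k$, we have $m_k\le M$.

Suppose that $\delta_k>0$. Monotonicity of $P_{T_k}$ gives $\delta_kc_k\ge0$, so $c_k\ge0$. By the choice of $m_k$, the last entry in (3.1) is then redundant, and $\delta_{k+1}=\min\{\delta_k,\tau\ell^{m_k}\}>0$.

By induction, $\{\delta_k\}$ is a nonincreasing sequence in the finite set $\{\delta_1,\tau,\tau\ell,\dots,\tau\ell^M\}$. It is therefore eventually constant, and $2\delta_{k+1}c_k\le2\tau\ell^{m_k}c_k\le\mu D_k$. □

**Lemma 3.4.** *Under (A2), for every $a\in K$ and $k\ge k_0$,*
$$\|v_{k+1}-a\|^2+(1-\mu)D_k+2\delta\langle Gu_k,u_k-a\rangle\le\|z_k-a\|^2.\tag{3.2}$$

*Proof.* Write $z,u,v$ for $z_k,u_k,v_{k+1}$. The definition of $T_k\ni v$, and Lemma 2.1 applied with $a\in T_k$, give
$$\langle z-u,v-u\rangle\le\delta\langle Gz,v-u\rangle,\qquad\langle z-v,a-v\rangle\le\delta\langle Gu,a-v\rangle .$$
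Add these inequalities and use $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ on the left. The result is
$$D_k+\|v-a\|^2-\|z-a\|^2\le2\delta c_k+2\delta\langle Gu,a-u\rangle .$$
Finally, $2\delta c_k\le\mu D_k$ by Lemma 3.3. □

**Lemma 3.5.** *Let $G$ be continuous and satisfy (A3) and (A4). Suppose that $\{x_k\}\subset K$, $x_k\rightharpoonup p$, and*
$$\limsup_{k\to\infty}\,\langle Gx_k,x_k-a\rangle\le0\qquad\text{for all }a\in K.\tag{3.3}$$
*Then $p\in Z_D\cup Z_0$.*

*Proof.* Since $K$ is weakly closed, $p\in K$. Suppose that $p\notin Z_D$, and choose $a\in K$ with $\langle Ga,p-a\rangle>0$. By continuity, there is $t>0$ such that $b=a+tGp$ satisfies $\langle Gb,p-b\rangle>0$. For large $k$ we then have $\langle Gb,x_k-b\rangle>0$, so (A4) gives $\langle Gx_k,x_k-b\rangle\ge0$. That is,
$$t\langle Gx_k,Gp\rangle\le\langle Gx_k,x_k-a\rangle .$$
Letting $k\to\infty$ and using (A3) and (3.3), we get $t\|Gp\|^2\le0$. Hence $p\in Z_0$. □

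**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\{v_k\}$ be generated by Algorithm 3.2.*

1. *The sequence is bounded, and all its weak cluster points lie in $Z_D\cup Z_0\subset Z$.*
2. *It converges weakly to a point of $Z_D$ if and only if none of its weak cluster points lies in $Z_0$.*
3. *It does so for every choice of $z_0,v_1$ if and only if $Z_0=\emptyset$.*

*Proof.* Let $q\in Z_D$, so that $\langle Gu_k,u_k-q\rangle\ge0$. Convexity of $\|\cdot\|^2$ and (3.2) give, for $k\ge k_0$,
$$\|z_{k+1}-q\|^2\le(1-\theta)\|z_k-q\|^2+\theta\|v_{k+1}-q\|^2\le\|z_k-q\|^2-\theta(1-\mu)D_k .\tag{3.4}$$
Thus $\|z_k-q\|$ converges and $D_k\to0$. It follows that $u_k-z_k\to0$ and $v_{k+1}-z_k\to0$. So $\{z_k\}$, $\{u_k\}$ and $\{v_k\}$ are bounded and have the same weak cluster points.

Now let $a\in K$ be arbitrary. By (3.2) again,
$$2\delta\langle Gu_k,u_k-a\rangle\le\|z_k-a\|^2-\|v_{k+1}-a\|^2\to0 .$$
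Lemma 3.5 therefore applies to every weakly convergent subsequence of $\{u_k\}$. This proves (1).

If no weak cluster point lies in $Z_0$, Lemma 2.3 with $S=Z_D$ shows that $\{z_k\}$, and hence $\{v_k\}$, converges weakly to a point of $Z_D$. The converse is immediate, which proves (2).

Part (3) follows from (2) and the fact that $z_0=v_1\in Z_0$ produces a constant sequence. □

This completes the proof of the main theorem. The condition $Z_0=\emptyset$ holds, for instance, when $G$ has no zero in $K$, or when $Z=Z_D$, as it does for pseudomonotone $G$.

The next result replaces the finiteness condition of [7] by countability. It uses Ostrowski's observation [11] on sequences whose increments tend to zero.

**Corollary 3.7.** *If Assumption 3.1 holds and $Z_0$ is at most countable, then $\{v_k\}$ converges weakly to a point of $Z$.*

*Proof.* By Theorem 3.6(1) and Lemma 2.3, $\{z_k\}$ has at most countably many weak cluster points. Suppose that $p\ne p'$ are two of them, and put $s_k=\langle z_k,p-p'\rangle$.

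Since $z_{k+1}-z_k=\theta(v_{k+1}-z_k)\to0$, we have $s_{k+1}-s_k\to0$. Hence every number between $\langle p',p-p'\rangle$ and $\langle p,p-p'\rangle$ is a subsequential limit of $\{s_k\}$. By boundedness, each such number equals $\langle x,p-p'\rangle$ for some weak cluster point $x$. This gives uncountably many weak cluster points, a contradiction.

So $\{z_k\}$ and $\{v_k\}$ converge weakly, and the limit lies in $Z$ by Theorem 3.6(1). □

The linear rate of [1, Theorem 3.7] also follows from (3.2).

**Theorem 3.8.** *Let (A1) and (A2) hold, and let $G$ be $\rho$-strongly pseudomonotone. Then $Z=Z_D$ consists of a single point, to which $\{v_k\}$ converges $R$-linearly.*

*Proof.* Let $q\in Z$, so that $\langle Gu_k,u_k-q\rangle\ge\rho\|u_k-q\|^2$. Put $\kappa=\min\{(1-\mu)/2,\delta\rho\}$. For $k\ge k_0$, (3.2) gives
$$\|v_{k+1}-q\|^2\le\|z_k-q\|^2-2\kappa\big(\|z_k-u_k\|^2+\|u_k-q\|^2\big)\le(1-\kappa)\|z_k-q\|^2 .$$
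By convexity, $\|z_{k+1}-q\|^2\le(1-\theta\kappa)\|z_k-q\|^2$. Hence
$$\|v_{k+1}-q\|^2\le(1-\theta\kappa)^{k-k_0}\|z_{k_0}-q\|^2 .$$
Since $q\in Z$ was arbitrary and $\emptyset\ne Z_D\subset Z$, we get $Z=Z_D=\{q\}$. □

**Remark 3.9.** Theorem 3.6 and Corollary 3.7 remain true if the conclusion of (A3) is weakened to $\|Gp\|\le\liminf_k\|Gx_k\|$, as in [13]. Only Lemma 3.5 uses (A3). In its proof, replace $b$ by $b_k=a+tGx_k$. By (A2) and boundedness,
$$\langle Gb_k,x_k-b_k\rangle=\langle Ga,x_k-a\rangle+O(t)\qquad\text{as }t\downarrow0,$$
uniformly in $k$. For a small fixed $t$, this is positive for all large $k$. Then (A4) gives $t\|Gx_k\|^2\le\langle Gx_k,x_k-a\rangle$. By (3.3), $Gx_k\to0$, and so $Gp=0$.

## 4. Examples

Both examples satisfy Assumption 3.1, with (A3) automatic in finite dimensions. In neither is the stopping test of [1] ever met. We take any $\delta_1\le1$, so that $0<\delta_k\le1$ for all $k$. The parameters $\tau,\ell,\mu,\beta$ are arbitrary. This includes the values used in the experiments of [1].

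**Example 4.1** (the limit need not lie in $Z_D$). We use the operator of [7] and [1, Example 4.1]. Let $H=\mathbb R$ and $K=[-1,1]$, with $Gx=x^2$ on $K$ and $Gx=2|x|-1$ elsewhere. This operator is Lipschitz, and it is quasimonotone because $G\ge0$. Here $Z_D=\{-1\}$ and $Z_0=\{0\}$.

Start from $z_0=v_1=1/2$. If $0<z_k\le1/2$, then
$$u_k=z_k-\delta_kz_k^2\in(0,z_k),\qquad T_k=\mathbb R,\qquad v_{k+1}=z_k-\delta_ku_k^2\in(0,z_k).$$
Hence $z_{k+1}\in(0,z_k)$. All iterates are positive, so they do not converge to $-1$. By Corollary 3.7 they converge to $0$.

Replacing $Z_D$ by $Z$ does not repair the statement in [1], as the next example shows.

**Example 4.2** (there need not be a limit). Let $H=K=\mathbb C$, regarded as $\mathbb R^2$, and let $B$ be the closed unit disc. Define
$$Gx=i(x-P_Bx)=\varphi(x)\,ix,\qquad\varphi(x)=1-\frac1{\max\{1,|x|\}} .$$
This operator is Lipschitz. It is quasimonotone because $\varphi\ge0$ and $\langle ix,y-x\rangle=\langle iy,y-x\rangle$. We have $Z=B$, and the identity $\langle Ga,a-q\rangle=-\varphi(a)\langle ia,q\rangle$ shows that $Z_D=\{0\}$.

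Start from $z_0=v_1=2$, and put $s_k=\delta_k\varphi(z_k)$ and $t_k=\delta_k\varphi(u_k)$. Since $T_k=H$,
$$u_k=(1-is_k)z_k,\qquad z_{k+1}=(1-\theta s_kt_k-i\theta t_k)z_k .\tag{4.1}$$
If $|z_k|>1$, then $|u_k|>1$, $s_k,t_k\in(0,1)$ and $s_k|z_k|=\delta_k(|z_k|-1)$. Therefore
$$|z_{k+1}|-1\ge(1-\theta s_kt_k)|z_k|-1\ge(1-t_k)(|z_k|-1)>0.\tag{4.2}$$
By induction, $|z_k|>1$ for all $k$.

By Theorem 3.6 and its proof, the bounded sequences $\{z_k\}$ and $\{u_k\}$ have all their cluster points in $B$. Hence $|z_k|\to1$ and $s_k,t_k\to0$. Now (4.2) forces $\prod_k(1-t_k)=0$, that is, $\sum_kt_k=\infty$.

By (4.1), step $k$ turns $z_k$ clockwise through the angle
$$\arctan\frac{\theta t_k}{1-\theta s_kt_k}\sim\theta t_k .$$
These angles tend to zero and have infinite sum. Consequently, every point of the unit circle is a cluster point of $\{z_k\}$, and so of $\{v_k\}$.

## 5. Conclusion

After finitely many iterations, Algorithm 3.2 is a relaxed subgradient extragradient method with a constant step size. Its convergence follows from inequality (3.2), the test point $a+tGp$, and Opial's argument. Under Assumption 3.1, the conclusion of [1, Theorem 3.6] holds for all starting points precisely when $Z_0=\emptyset$. Lemma 3.5 does not refer to the algorithm, so it can replace the usual case analysis for any method whose feasible iterates satisfy (3.3).
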